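# HOW OFTEN DO SILVER STEPS DIVERGE? A PRODUCT LAW FOR LOW-RANK FACTORIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Repeated Silver blocks accelerate factorized gradient descent near a solution, but they can diverge from arbitrarily small Gaussian initialization. We determine how likely this is for fully observed matrices of any size and rank. Let $\eta$ be the base stepsize, and perturb each step by an arbitrarily small random relative amount. For deep blocks and distinct singular values $\sigma_1,\dots,\sigma_r$, the probability of convergence tends to $\prod_i(1-p(\eta\sigma_i))$ as the initialization vanishes, and the remaining runs diverge. Here $p(x)\asymp x^{\theta/2}$, where $\theta\simeq0.786$ is the Silver exponent. Without the perturbation, deep blocks diverge with probability close to one along a sequence of initialization scales, however small $\eta$ is. Finally, adding fewer than 6% very short steps to the perturbed schedule removes the divergence. The resulting method converges at the Silver rate with probability tending to one, without a warm start.

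## 1 INTRODUCTION

The Silver schedule of Altschuler & Parrilo (2025a;b) accelerates gradient descent on convex functions through occasional long steps. With $\rho=1+\sqrt2$ and $\theta=\log_\rho2$, it improves the dependence on the condition number from $K$ to $K^\theta$.

Anonymous (2026) proved the same improvement for the nonconvex parameterization $X=UV^\top$, provided that the factors start near a solution. That paper also gives a warning. For the $1\times1$ target $Y=1$, depth six and base stepsize $1/4$, small Gaussian initialization diverges with probability at least an unspecified positive constant.

This example leaves the size of the danger open. Divergence might disappear with a smaller base stepsize, or it might become certain as the spikes grow. It is also unclear what happens when several singular values must leave the origin. We therefore ask:

> *How likely are Silver steps to diverge from small initialization, and what does it cost to prevent this?*

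We show that each singular value runs one independent risk, at the moment it is learned. The risk is of order $(\eta\sigma_i)^{\theta/2}$ for all large depths, although the largest step grows without bound. The outcome is thus governed by

$$\Phi:=\sum_{i=1}^r(\eta\sigma_i)^{\theta/2}.$$

Our contributions are the following:

- For slightly perturbed Silver steps, we prove a product formula for the limiting probability of convergence and determine each risk up to constants. Divergence first appears at depth $\rho^k\asymp(\eta\sigma_1)^{-3/2}$.
- We show that the perturbation is needed. The exact schedule of Anonymous (2026) has upper limiting divergence probability at least $1-8/\sqrt K$.
- We give a modified block, with the same spikes in the same order, that attains the $K^\theta$ rate from small random initialization at every rank.

All results concern full observation and the limit of vanishing initialization, with the target and schedule fixed. We do not quantify how small the initialization must be.

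## 2 RELATED WORK

**Stepsize acceleration.** The Silver exponent is optimal for deterministic predetermined steps on smooth convex functions (Ye & Liu, 2026; Jeong & Hong, 2026). Altschuler & Parrilo (2024) use random stepsizes as a source of acceleration, whereas our perturbations only break resonances. For nonconvex functions with Lipschitz gradient and Hessian, He & Jiang (2026) and Liu et al. (2026) accelerate the search for stationary points by clipping Chebyshev-type steps using observed gradients. Our steps use no feedback. He & Jiang also stabilize long steps by inserting short ones, and our insertions resemble learning-rate warmup (Goyal et al., 2017).

**Small initialization.** Constant-step gradient descent converges globally for matrix factorization and learns the singular values successively (Ye & Du, 2021; Jiang et al., 2022). Li et al. (2021) study the vanishing-initialization limit of gradient flow. Our reduction to scalar dynamics follows this picture, but must allow steps far beyond the descent regime. Xu et al. (2024) obtain a rate linear in $K$ using momentum and an unbalanced initialization.

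**Large steps.** Chen et al. (2023) classify the phases of the cubic gradient map at a constant stepsize. Liang & Montúfar (2025) find critical stepsizes and fractal convergence regions for factorization, with exact decoupling under orthogonal initialization. The closest result to ours is Theorem 4.2 of Anonymous (2026). Our lower bounds use its mechanism: a spike strikes a growing factor and sends it into a region of irreversible escape. To our knowledge, no upper bound on the probability of this event was known.

## 3 PRELIMINARIES AND PROBLEM SETUP

### 3.1 Balanced factorization

Let $Y\in\mathbb R^{d_1\times d_2}$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros. Assume $\mu:=\sigma_r-\sigma_{r+1}>0$, and put $K=\sigma_1/\sigma_r$. For factors $W=(U,V)$ with $r$ columns, consider

$$g(W)=\tfrac12\|UV^\top-Y\|_F^2+\tfrac18\|U^\top U-V^\top V\|_F^2 .$$

This is the objective of Anonymous (2026) with the identity sensing operator. Its minimizers are the balanced factorizations of the rank-$r$ truncation of $Y$. We write $\operatorname{dist}(W)$ for the Frobenius distance to this set.

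### 3.2 Perturbed Silver blocks

The Silver blocks are

$$B_0=[\,],\qquad B_{j+1}=[B_j,\ a_j,\ B_j],\qquad a_j=1+\rho^{j-1}.$$

The block $B_j$ has $2^j-1$ entries, with sum $\rho^j-1$. Fix a depth $k$ and let $\alpha_0,\alpha_1,\dots$ repeat $B_k$. We call one repetition a *period* and denote its length by $n$. The iteration is

$$W_{t+1}=W_t-\eta_t\nabla g(W_t),\qquad \eta_t=\eta\,\alpha_t\,\xi_t, \tag{1}$$

where the $\xi_t$ are independent and uniform on $[1-\gamma,1]$. The exact Silver schedule is the case $\gamma=0$. The entries of $W_0$ are independent $N(0,\varepsilon^2)$ variables, independent of the $\xi_t$.

### 3.3 Convergence and divergence

Let $\mathrm{Div}$ be the event $\|W_t\|\to\infty$. Let $\mathrm{Conv}$ be the event of convergence at the Silver rate:

$$\operatorname{dist}(W_t)\le\sqrt{\sigma_1}\,e^{-c_*(\eta\mu)^\theta(t-T_\varepsilon)}\quad\text{for all }t\ge T_\varepsilon:=C_*(\eta\sigma_r)^{-\theta}\log\tfrac1\varepsilon .$$

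The absolute constants $c_*,C_*$ are fixed in Appendix C.1.

## 4 MAIN RESULTS: THE PROBABILITY OF DIVERGENCE

### 4.1 A product law

**Theorem 4.1.** *Fix $0<\gamma\le1/100$. There are $c,C>0$, depending only on $\gamma$, such that the following hold whenever*

$$\eta\sigma_1\le10^{-3},\qquad \rho^k\eta\mu\ge C. \tag{2}$$

*All limits are taken as $\varepsilon\to0$.*

*(a) $\liminf\Pr(\mathrm{Conv})\ge1-C\Phi$.*

*(b) If $\sigma_1,\dots,\sigma_r$ are distinct and $k\ge k_0(\gamma,\eta\sigma_r)$, then*

$$\lim\Pr(\mathrm{Conv})=1-\lim\Pr(\mathrm{Div})=\prod_{i=1}^r\big(1-p(\eta\sigma_i)\big).$$

*The function $p$ depends only on $k$ and $\gamma$, and*

$$c(\eta\sigma_i)^{\theta/2}\le p(\eta\sigma_i)\le C(\eta\sigma_i)^{\theta/2}.$$

*(c) If $\rho^k(\eta\sigma_1)^{3/2}\le c$, then $\Pr(\mathrm{Conv})\to1$. If $\rho^k(\eta\sigma_1)^{3/2}\ge C$, then $\liminf\Pr(\mathrm{Div})\ge c(\eta\sigma_1)^{\theta/2}$.*

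The proof is in Appendix C.2. In part (b), the limiting divergence probability lies between $1-e^{-c\Phi}$ and $C\Phi$. Local convergence requires $1/\eta$ to dominate $\sigma_1$. Reliable global convergence of deep blocks requires it to dominate the Schatten quasi-norm $(\sum_{i\le r}\sigma_i^{\theta/2})^{2/\theta}$. In particular, when $\eta\sigma_1$ and $K$ are fixed, the success probability decays exponentially in the rank.

Suppose that $\sigma_{r+1}\le\sigma_r/4$, as in Assumption 3.2 of Anonymous (2026). Taking $\Phi$ to be a small multiple of $\delta$ gives limiting failure probability at most $\delta$. Successful runs then reach factor error $\varepsilon_W\sqrt{\sigma_1}$ within

$$\mathcal O\Big(\delta^{-2}\Big[\sum_{i\le r}(\sigma_i/\sigma_1)^{\theta/2}\Big]^2K^\theta\log\frac1{\varepsilon\,\varepsilon_W}\Big)$$

gradient evaluations.

**Proof sketch.** Each singular value $\sigma$ has a scalar mode, which we normalize to converge to $\pm1$. Put $x=\eta\sigma$. The mode passes from small to nearly converged in about $x^{-\theta}$ steps. A coefficient $a$ occurring in this window throws it to height about $xa$. The short steps that follow bring it back unless this height exceeds about $x^{-1/2}$. Thus only coefficients $a\gtrsim x^{-3/2}$ are fatal. They occur once in about $x^{-3\theta/2}$ steps, and the ratio of the two time scales is $x^{\theta/2}$.

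The main difficulty is that a nonfatal spike can throw a mode back toward zero and expose it again. We show that the perturbations make long sequences of such returns unlikely, uniformly in $x$ and $k$. Renewal theory then locates the window within the period. Finally, we show that the matrix iteration follows its scalar modes even through large excursions. Distinct modes emerge at widely separated times, which gives the product.

### 4.2 Resonance in the unperturbed schedule

When $\gamma=0$, the initialization scale can synchronize the first mode with the largest spike.

**Proposition 4.2.** *Let $\gamma=0$, $k\ge1$, $\eta\sigma_1\le1/4$ and $\sigma_1>\sigma_2$. Then*

$$\limsup_{\varepsilon\to0}\Pr(\mathrm{Div})\ge1-36\big(\rho^k(\eta\sigma_1)^{3/2}\big)^{-1/2}.$$

The proof is in Appendix C.3. It follows that Theorem 4.1(a) fails for $\gamma=0$. For the parameters $\eta=1/(4\sigma_1)$ and $\rho^k\ge192K$ of Anonymous (2026), the bound is at least $1-8/\sqrt K$.

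### 4.3 Removing divergence with ramps

A spike is fatal because the steps after it are too long for the curvature it creates. We therefore restart from very short steps after each large spike. Put $q=33/32$ and $I_j=58\max\{j-10,0\}$, and define the *ramped blocks* by

$$B_{j+1}=\big[B_j,\ a_j,\ \underbrace{q^{-I_j},q^{-I_j+1},\dots,q^{-1}}_{\text{ramp}},\ B_j\big].$$

At depth $k$, the number of added steps is $\sum_{j<k}2^{k-1-j}I_j\le58\cdot2^{k-10}$. This is less than 6% of the original length.

**Theorem 4.3.** *Fix $0<\gamma\le1/100$, and run (1) with ramped blocks under condition (2). Then $\Pr(\mathrm{Conv})\to1$ as $\varepsilon\to0$.*

The proof is in Appendix C.2. When $\sigma_{r+1}\le\sigma_r/4$, we may take $\eta=10^{-3}/\sigma_1$ and $\rho^k\asymp_\gamma K$. With probability tending to one, factor error $\varepsilon_W\sqrt{\sigma_1}$ is then reached within

$$\mathcal O\Big(K^\theta\log\frac1{\varepsilon\,\varepsilon_W}\Big)$$

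gradient evaluations, with an absolute implied constant. The block is chosen from $\sigma_1$, $K$ and $\gamma$ alone, and repeated singular values are allowed. By comparison, a stable constant step enlarges the last mode by a factor of only $1+\mathcal O(1/K)$ per iteration.

## 5 CONCLUSION

Under small initialization, deep perturbed Silver blocks incur one independent risk of order $(\eta\sigma_i)^{\theta/2}$ for each singular value. Short ramps remove these risks and preserve the acceleration. Explicit bounds on the required initialization scale, and extensions to general sensing operators, remain open.

## A SCALAR DYNAMICS

Let $0<x\le10^{-3}$ and $0<\gamma\le1/100$. We study

$$z_{t+1}=z_t\big(1+h_t(1-z_t^2)\big),\qquad h_t=x\alpha_t\xi_t. \tag{3}$$

Sections A.1–A.3 cover both plain and ramped blocks. The map is odd, so we take $z>0$ in one-step calculations. We use

$$z^+-1=(z-1)\big(1-hz(z+1)\big). \tag{4}$$

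If $z\ge1$ and $hz(z+1)\le1$, the inequality $(1-s)^{-2}\ge1+2s$ also gives

$$(z^+)^{-2}\ge z^{-2}+2h(1-z^{-2}). \tag{5}$$

### A.1 Units, long steps, and ramps

Let $J$ be the least integer with $H:=xa_J>2/5$. Then $J\ge8$, $H<1$, $\rho^J\asymp x^{-1}$ and $2^J\asymp x^{-\theta}$.

Write $S_m=B_{J+m}$, and call $S_0$ a *unit*. A step with coefficient $a_{J+m}$ is a *long step of order $m$*. Its size lies in $[\rho^m/3,\,H\rho^m]$. Two copies of $S_m$, joined by such a step and its ramp if present, form $S_{m+1}$. Set

$$R=(32x)^{-1/2}>5,\qquad R'=3x^{-1/2}.$$

**Lemma A.1** (Motion between long steps)**.**

*(a) A unit started from $0<|z|\le R$ moves $|z|$ monotonically toward $1$ without crossing it. It ends with $z^2\le(1-e^{-9H/2})^{-1}\le1.2$.*

*(b) A long step of size $h$ after such a unit gives $|z|\le2+h$. For ramped blocks, the following ramp moves $|z|$ toward $1$ without crossing it and ends with $|z|\le R$.*

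*(c) If $|z|\le1/2$ throughout $S_m$, this block multiplies $|z|$ by at least $(3/2)^{2^m}$.*

*Proof.* For $j\ge5$ we have $0.99(\rho^j-1)\ge\frac94a_j$. In particular, the steps of a unit sum to at least $\frac94H$.

(a) By (4), it suffices to check $hz(z+1)\le1$ inductively. This is immediate if $z\le1$, since $h\le2/5$. Let $z>1$. A coefficient at most $16$ gives $hz(z+1)\le32xR^2=1$, which covers $a_0,\dots,a_4$ and all ramp steps.

By (5), after steps of total size $s$ in the unit we have $z^2\le(1-e^{-2s})^{-1}$. A coefficient $a_j$ with $j\ge5$ is preceded by $B_j$, so $s\ge\frac94h$. Therefore

$$hz(z+1)\le\frac{2h}{1-e^{-9h/2}}\le\frac{0.8}{1-e^{-1.8}}<1.$$

Taking $s\ge\frac94H$ gives the endpoint bound.

(b) The first claim follows from $|z|\le1.1$. Since $a_{10}<3000$ and $a_{j+1}\le\rho a_j$, the coefficient $a_j$ leaves $|z|\le5\rho^{\max\{j-10,0\}}$. As $q^{58}>\rho^2$, this implies $xz^2\le q^{I_j}/32$.

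Suppose $xz^2\le q^i/32$ before the ramp coefficient $q^{-i}$. Then $hz(z+1)\le1/16$, so the step moves toward $1$ without crossing. If $z\le R$, this bound persists. Otherwise $z>5$, and (5) gives

$$\frac1{x(z^+)^2}\ge32q^{-i}+q^{-i}=32q^{-(i-1)}.$$

Induction down to $i=0$ proves the claim.

(c) Each step multiplies $|z|$ by at least $1+\frac34h$. Each unit therefore multiplies it by at least $1+\frac{27}{16}H>\frac32$. □

### A.2 A trapping interval

Write $e=\big||z|-1\big|$. Call $z$ *good* if $0.9\le|z|\le R$.

**Lemma A.2** (Contraction)**.**

*(a) If $e\le1/10$, a long step of order $m$ multiplies $e$ by at most $2.31\rho^m$. Started from such a point, $S_m$ preserves the sign of $z$, never exceeds the initial value of $e$, and multiplies $e$ by at most $2^{-2^m}$.*

*(b) For $m\ge1$, the block $S_m$ started from a good point ends with $e\le2^{-2^{m-1}}/10$.*

*Proof.* (a) On $[0.9,1.1]$ we have $1.71\le z(z+1)\le2.31$. Put $A=2.31H$ and $\kappa_m=2^{-2^m}/(A\rho^{m+1})\le2^{-2^m}$. By (4), a long step of order $m$ has factor at most $A\rho^m$. A unit has factor at most $\exp(-3.84H)\le\kappa_0$. Indeed, $2A\rho\exp(-3.84H)$ decreases for $H\ge2/5$ and is below $0.97$ at $H=2/5$. The relations

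$$A\rho^m\kappa_m\le1,\qquad A\rho^m\kappa_m^2=\kappa_{m+1}$$

show inductively that $S_m$ never exceeds the initial error and has factor at most $\kappa_m$. Ramps only decrease $e$.

(b) The first unit ends with $e\le1/10$. If $H\le0.8$, the next long step does not increase $e$, by (4). If $H>0.8$, Lemma A.1(a) and part (a) show that the unit ends with $e\le0.04$, so the long step again leaves $e\le1/10$. Hence $S_1$ ends with $e\le\kappa_0/10$. Since $A\rho^m\kappa_{m-1}\le1$, induction gives $e\le\kappa_{m-1}/10$ at the end of $S_m$. □

An orbit is *trapped* once $e\le1/10$ at the start of a period. If $k\ge J$, it then converges geometrically to $1$ or $-1$ for every realization of the $\xi_t$.

Letting $e\to0$ in part (a), with $x=\eta\nu/2$, gives a linear estimate. If $\eta\sigma_1\le10^{-3}$, then

$$\Big|\prod_{\text{period}}(1-\eta_t\nu)\Big|\le1\qquad(0\le\nu\le2\sigma_1). \tag{6}$$

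When $k\ge J(\eta\nu/2)$, the bound improves to $2^{-2^{k-J(\eta\nu/2)}}$. When $k<J(\eta\nu/2)$, (6) holds because every factor lies in $[0,1]$.

### A.3 Perturbations exclude long transients

We use two stopping rules for plain blocks. The *exit rule* stops the orbit when $|z|>R$, and the *escape rule* stops it when $|z|>R'$. Ramped orbits are never stopped. They start every unit with $|z|\le R$, and we group them with the exit rule.

In this subsection, constants depend only on $\gamma$ under the exit rule. Under the escape rule, they may also depend on a lower bound for $x$.

A *fall below $\zeta$*, where $\zeta\le1/2$, is a step from $|z|\ge\zeta$ to $|z|<\zeta$. It requires $|z|>1$ and $|1-h(z^2-1)|<\zeta$. This confines $\xi_t$ to an interval of length at most $4\zeta$. Under the exit rule, Lemma A.1 shows that only long steps can cause a fall. Under either rule, conditionally on the past,

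$$\Pr(\text{an unstopped orbit falls below }\zeta\text{ in }S_m\text{ or the next step})\le C2^m\zeta. \tag{7}$$

Let $f_m$ be the supremum, over admissible starting points with $|z|\ge8^{-m}$, of the probability that the orbit completes $S_m$ unstopped and ends with $e>8^{-m}$.

**Lemma A.3** (Transient bound)**.** *We have $f_m\le C4^{-m}$.*

*Proof.* **A recursion.** Let $m$ be large. The block $S_{m+2}$ contains four copies of $S_m$. By Lemma A.1(c), an orbit starting from $|z|\ge8^{-m-2}$ exceeds $1/2$ during the first copy. By (7), it then stays at or above $8^{-m}$, except with probability $C4^{-m}$. If the second or third copy ends with $e\le8^{-m}$, Lemma A.2(a) shows that every later copy ends with $e\le2^{-2^m}\le8^{-m-2}$. The Markov property gives

$$f_{m+2}\le f_m^2+C4^{-m}. \tag{8}$$

**Unsuccessful long steps.** Call a long step *successful* if the next unit starts from a good point. Put $b=1$ under the exit rule and $b=R'$ under the escape rule. An unsuccessful step that does not stop the orbit has $|z^+|\le b$. If its order is $m$, its starting point has one of two types:

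$$\text{(i)}\ \ |z|\le4b\rho^{-m};\qquad\text{(ii)}\ \ |z|>\tfrac12\ \text{ and }\ \tfrac1{25}\le\rho^m|z^2-1|\le9b.$$

Indeed, $|z|\le1/2$ implies $|z^+|\ge|z|\rho^m/4$. If $|z|>1/2$, then $h|z^2-1|\le2b+1$, and $\rho^m|z^2-1|<1/25$ would imply success by Lemma A.2(a). From a point of type (ii), $z^+$ is uniform on an interval of length at least $\gamma/150$.

**Starting the recursion.** Fix a large $\ell$ and let $\ell<M\le2\ell$. Omitting ramps from the notation,

$$S_{M+1}=[\,\dots,\ S_\ell,\ \text{order }\ell,\ S_\ell,\ \text{order }M,\ S_M].$$

By Lemma A.2, success of the first displayed long step implies success of the second. Success of the second implies a final error of at most $8^{-M-1}$. On the event defining $f_{M+1}$, both are therefore unsuccessful.

Except with probability $C4^{-M}$, the orbit never falls below $8^{-M-1}$. It then exceeds $1/2$ during the first displayed $S_\ell$. Type (i) at either long step requires a subsequent fall below $5b\rho^{-\ell}$, which has probability at most $C(2/\rho)^\ell$ by (7).

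Let $F$ be the random map formed by the steps strictly between the two long steps. It is independent of the past, and its law does not depend on $M$. The probability that both steps are unsuccessful, unstopped and of type (ii) is at most

$$\frac{150}\gamma\int_{-b}^b\Pr\Big(\tfrac1{25}\le\rho^M|F(z)^2-1|\le9b\Big)\,dz.$$

Each value of $F(z)$ satisfies this condition for at most $1+\log_\rho(225b)$ integers $M$. The displayed bounds therefore sum over $M$ to at most $C$. Hence each parity class contains some $M\in(\ell,2\ell]$ with $f_{M+1}\le C/\ell$.

Choose the constant $\ell$ large enough that $f_{m_1}\le1/32$ for $m_1=M+1$, and that $4^{m_1}$ exceeds $1024$ times the constant in (8). Then (8) yields $f_m\le4^{m_1-m}/32$ for all $m\ge m_1$ of the same parity. Enlarging $C$ covers the finitely many remaining $m$. □

**Lemma A.4** (Absorption)**.** *Suppose $k-J\ge C$. From any stopping time at which $|z|\ge1/6$, the orbit is trapped or stopped within $N$ periods, except with conditional probability $\delta_N$. Here $\delta_N\to0$ as $N\to\infty$, uniformly in the past.*

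*Proof.* Put $m=k-J$. From a time with $|z|\ge1/6$, (7) and Lemma A.3 show that the orbit is trapped or stopped by the end of the next period with probability at least $1-C4^{-m}\ge1/2$. Call this a trial.

The probability of a fall below $N^{-2}$ within $N$ periods is at most $C2^m/N$. Without such a fall, Lemma A.1(c) starts a new trial within $\mathcal O(\log N)$ periods of each failed one. The number of trials therefore tends to infinity with $N$. □

### A.4 The scalar divergence probability

For $0<|z_0|\le1/2$, define the linearized amplitude and the *birth time* by

$$y_t=|z_0|\prod_{s<t}(1+h_s),\qquad\tau=\min\{t:y_t>1/2\}.$$

For any positive steps,

$$y_t/3\le|z_t|\le y_t\qquad(t\le\tau). \tag{9}$$

To see this, write $|z_{s+1}|=|z_s|(1+h_s)(1-\beta_s)$ with $\beta_s=h_sz_s^2/(1+h_s)$. For $s<\tau-1$ we have $\beta_s\le\frac23(|z_{s+1}|-|z_s|)$, and $\beta_{\tau-1}\le1/4$. Thus $\sum_{s<\tau}\beta_s\le7/12$, which proves (9). In particular, $|z_\tau|\ge1/6$.

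We use two renewal theorems (Asmussen, 2003, Chapters V–VII). Consider partial sums of i.i.d. positive bounded variables with a density and mean $\Lambda$. The expected number of sums in $[s,s+l]$ is bounded in $s$ and tends to $l/\Lambda$ as $s\to\infty$. The overshoot above $s$ converges in total variation.

For plain blocks, apply these facts to the increments of $\log y_t$ over periods. A unit has total stepsize of order one, and a long step of order $i$ has $\log(1+h)\le i+1$. Hence the sum of $\log(1+h_t)$ over $S_m$ is of order $2^m$, and $\Lambda\asymp2^{k-J}$.

Fix a position $0\le t<n$ and a uniformly bounded interval $I(h)$. Conditioning on the steps of the current period and using dominated convergence gives

$$\sum_{j\ge0}\Pr\big(\log y_{jn+t}\in I(h_{jn+t})\big)\longrightarrow\frac{\mathbb E|I(h_t)|}\Lambda\qquad(z_0\to0). \tag{10}$$

We call the numerator the *weight* of the event. Birth at position $t$ has weight $\mathbb E\log(1+h_t)$.

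**Proposition A.5.** *For plain blocks, the following hold with constants depending only on $\gamma$.*

*(a) $\limsup_{z_0\to0}\Pr(\sup_t|z_t|>R)\le Cx^{\theta/2}$. This event is impossible if $\rho^kx^{3/2}\le c$.*

*(b) If $\rho^kx^{3/2}\ge C$, then $\liminf_{z_0\to0}\Pr(|z_\tau|>R')\ge cx^{\theta/2}$.*

*(c) The limit $p(x):=\lim_{z_0\to0}\Pr(\sup_t|z_t|>R')$ exists.*

*Proof.* (a) Use the exit rule. Let $m$ be least with $\rho^m\ge R/2$, so that $\rho^m\asymp R$ and $2^{-m}\asymp x^{\theta/2}$. By Lemma A.1, only long steps of order at least $m$ can cause an exit. There are none if $k-J\le m$, which proves the second claim.

Now assume $k-J>m$. We may also assume that $m$ is large, since otherwise the bound is trivial. Divide the period into cells $i=1,\dots,2^{k-J-m}$. Cell $i$ is a copy of $S_m$ followed by a *separator*, namely a long step of order $w(i)=m+v_2(i)$, where $v_2$ is the 2-adic valuation. The last cell has no separator. At most $C\Lambda2^{-w}$ separators have order $w$.

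**Exit in the birth cell.** Fix a cell whose separator has order $w=m+v$. Birth and exit at the separator require $R/(1+\rho^w)<y_t\le1/2$. This event has weight at most $C(1+v)$.

Otherwise, let $S_j$ be the smallest terminal sub-block of $S_m$ containing the birth step. For each $j$, this event has weight at most $C2^j$. If $j\ge3$, a complete $S_{j-1}$ follows the birth. By (7), (9) and Lemma A.3, the orbit reaches the separator with $e\le8^{1-j}$, except with conditional probability $C4^{-j}$. With this error, an exit requires $1+2.31\rho^w8^{1-j}>R$, and hence $8^j\le C\rho^v$.

The total weight for this cell is therefore at most

$$C(1+v)+C\sum_j2^j\big(4^{-j}+\mathbf 1\{8^j\le C\rho^v\}\big)\le C\rho^{v/3}.$$

Since $\rho^{1/3}<2$, summing over cells bounds the limiting probability by $C\sum_v2^{-m-v}\rho^{v/3}\le C2^{-m}$.

**Exit after the birth cell.** Suppose the orbit survives the birth cell, and let $i_0$ be the next cell in cyclic order. By (7) and Lemma A.3, its copy of $S_m$ ends with $e\le8^{-m}$, except with probability $C4^{-m}$.

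Define $i_{s+1}=i_s+2^{v_2(i_s)}$ until the last cell is reached. The block between separator $i_s$ and separator $i_{s+1}$, or the end of the period, is $S_{w(i_s)}$. Call $i_0$ *regular* if $w(i_0)\le2m$ and $w(i_{s+1})\le2w(i_s)$ whenever these separators exist. For large $m$ and all $w\ge m$,

$$2.31\rho^{2m}8^{-m}\le\tfrac1{10},\qquad2.31\rho^{2w}2^{-2^w}\le1.$$

If $i_0$ is regular, Lemma A.2(a) therefore keeps $e\le1/10$ until the period ends. The orbit is trapped and never exits.

If $i_0$ is irregular, then for some $w\ge m$ it lies fewer than $2^{w-m+1}$ cells before a separator of order greater than $2w$, with distance zero allowed. The number of irregular cells is thus at most

$$C\Lambda\sum_{w\ge m}2^{w-m}2^{-2w}\le C\Lambda4^{-m}.$$

Birth in a given cell has weight at most $C2^m$ unless its separator has order greater than $2^m$. Cells of the latter kind have total weight at most $C\Lambda\sum_{w>2^m}w2^{-w}\le C\Lambda2^{-m}$. Hence $i_0$ is irregular with limiting probability at most $C2^{-m}$. This proves (a).

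(b) Let $w$ be least with $\rho^w>144x^{-1/2}$. Under the depth assumption, the period contains $2^{k-J-w-1}$ steps of order $w$. If $1/4<y_t\le1/2$ before one of them, then $\tau=t+1$, and (9) gives $|z_\tau|\ge\rho^w/48>R'$. These events are disjoint. By (10), their total probability tends to $2^{k-J-w-1}(\log2)/\Lambda\ge cx^{\theta/2}$.

(c) Here constants may also depend on $x$ and $k$. Let $\phi(z)$ be the escape probability from $z$ at the start of a period. For $|z|<1$, the laws of $1+h(1-z^2)$ and $1+h$ differ by at most $z^2/\gamma$ in total variation.

Fix a small $\delta>0$. We can couple $|z_t|$ with a copy of $y_t$ until the first period start $T$ at which that copy exceeds $\delta$. Since $y_t$ grows geometrically, the coupling fails with probability $\mathcal O(\delta^2)$. Thus $\phi(z_0)=\mathbb E\phi(y_T)+\mathcal O(\delta^2)$. The expectation converges as $z_0\to0$, by convergence of the overshoot. Letting $\delta\to0$ proves (c). □

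## B REDUCTION TO SCALAR MODES

### B.1 Coordinates

Set

$$Z=\frac1{\sqrt2}\begin{pmatrix}U\\V\end{pmatrix},\qquad M=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}.$$

Direct differentiation turns (1) into

$$Z_{t+1}=Z_t+\eta_t\big(MZ_t-Z_tZ_t^\top Z_t\big). \tag{11}$$

Diagonalize $M$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Then $\lambda_j=\sigma_j$ for $j\le r$, and $-\sigma_1\le\lambda_j\le\sigma_{r+1}$ for $j>r$.

Write $Z_0=\varepsilon\Gamma$. Almost surely, the top $r\times r$ block of $\Gamma$ is invertible. An orthogonal transformation on the right makes it lower triangular. For each group of equal singular values, we then diagonalize the corresponding diagonal block by an SVD. These transformations preserve (11). We may therefore assume

$$\Gamma_{jj}>0\quad(j\le r),\qquad\Gamma_{jl}=0\quad\text{if }j\ne l\text{ and }\lambda_j\ge\lambda_l.$$

We fix such a $\Gamma$ from now on. Lower bounds on limiting probabilities pass to Gaussian $\Gamma$ by Fatou's lemma.

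For $j\le r$, define *mode $j$* by

$$\omega_j(0)=\varepsilon\Gamma_{jj},\qquad\omega_j(t+1)=\omega_j(t)\big(1+\eta_t(\sigma_j-\omega_j(t)^2)\big).$$

Then $\omega_j/\sqrt{\sigma_j}$ follows (3) with $x=\eta\sigma_j$. Let $\tau_j$ be its birth time. Let $\Omega_t$ be the rectangular diagonal matrix with entries $\omega_j(t)$, and put $L=\log(1/\varepsilon)$.

### B.2 Tracking the modes

**Lemma B.1** (Decoupling)**.** *Assume (2), and fix $N$ and $\Gamma$. There is $c>0$ such that the following holds for all sufficiently small $\varepsilon$ and every realization of the steps. Let $T\le L^2$, and suppose that each mode with $\tau_j+Nn<T$ is trapped by time $\tau_j+Nn$. Then*

$$\max_{t\le T}\|Z_t-\Omega_t\|_F\le\varepsilon^c.$$

*If no mode has $\tau_j+Nn<T$, assumption (2) can be replaced by (6).*

*Proof.* Constants may depend on everything except $\varepsilon$, $T$ and the realization. All steps lie in a fixed compact subset of $(0,\infty)$.

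Before birth, a mode grows geometrically. It stays bounded during the next $Nn$ steps, and it converges geometrically once trapped. Thus, for $t\le T$ and a suitable fixed sign,

$$\big|\omega_j(t)\mp\sqrt{\sigma_j}\,\mathbf 1\{t\ge\tau_j\}\big|\le Ce^{-c|t-\tau_j|}. \tag{12}$$

**Row scales.** For $j>r$, put $\tau_j=\max_{l\le r}\tau_l$. For every row, define

$$s_j(t)=\varepsilon\prod_{u<\min\{t,\tau_j\}}(1+\eta_u\lambda_j^+),\qquad\lambda_j^+=\max\{\lambda_j,0\}.$$

For $j\le r$, we have $s_j(t)\asymp1$ after birth and $s_j(t)\le Ce^{-c(\tau_j-t)}$ before birth.

If $l\le r$ and $\lambda_j<\lambda_l$, compactness gives $1+\eta_u\lambda_j^+\le(1+\eta_u\lambda_l)^{1-c}$. Hence

$$s_j(\tau_l)\le C\varepsilon^c. \tag{13}$$

In particular, $s_j\le C\varepsilon^c$ at all times for $j>r$. Modes with different singular values are born in decreasing order of $\sigma_j$, at least $cL$ steps apart. Modes with equal singular values are born $\mathcal O(1)$ steps apart.

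**An approximate solution.** Define $\bar Z_0=Z_0$ and

$$\bar Z_{jl}(t+1)=\bar Z_{jl}(t)\big(1+\eta_t(\lambda_j-\omega_l(t)^2)\big).$$

Its diagonal entries are the modes. A nonzero off-diagonal entry has $\lambda_j<\lambda_l$. Up to errors that are summable by (12), its multiplier over a period is $\prod(1+\eta_t\lambda_j)$ before $\tau_l$, and $\prod(1-\eta_t(\lambda_l-\lambda_j))$ afterwards. By (6), these products have modulus at most $\prod(1+\eta_t\lambda_j^+)$ and $1$, respectively. Incomplete periods cost a constant factor. Thus

$$|\bar Z_{jl}(t)|\le Cs_j(\min\{t,\tau_l\})\le C\varepsilon^c\qquad(j\ne l). \tag{14}$$

Divide row $j$ of $Z_t$ and $\bar Z_t$ by $s_j(t)$, obtaining $P_t$ and $\bar P_t$. Then $P_{t+1}=F_t(P_t)$, where row $j$ of $F_t(P)$ is

$$\frac{s_j(t)}{s_j(t+1)}\,P_{j\cdot}\Big(I+\eta_t\lambda_jI-\eta_t\sum_is_i(t)^2P_{i\cdot}^\top P_{i\cdot}\Big).$$

These cubic maps have bounded coefficients. By (9), (12) and (14), $\bar P_t$ is bounded and $\bar P_{t+1}=F_t(\bar P_t)+\mathcal O(\varepsilon^c)$.

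**Propagation of errors.** We claim that every product of consecutive derivatives $DF_t(\bar P_t)$, with $t<T$, has norm at most $e^{C\sqrt L}$.

Call a period *quiet* if it lies at distance at least $\sqrt L$ from all birth times. In a quiet period, the modes already born are $1,\dots,i$ for some $i\ge0$, and $s_j=\mathcal O(e^{-c\sqrt L})$ for $j>i$. Split the rows into the first $i$ and the rest. Up to $\mathcal O(e^{-c\sqrt L})$, the derivative over this period is block lower triangular, with a bounded off-diagonal block. Its diagonal blocks are as follows.

- On the first $i$ rows, undo the constant scales $s_j\asymp1$. The block becomes $\prod(I-\eta_t\mathcal H)$, where $\mathcal H$ is the Hessian of $G\mapsto\frac14\|GG^\top-\operatorname{diag}(\sigma_1,\dots,\sigma_i)\|_F^2$ at a zero $G\in\mathbb R^{i\times r}$. Its quadratic form is $\frac12\|GE^\top+EG^\top\|_F^2$, so its spectrum lies in $[0,2\sigma_1]$. By (6), the block has norm at most one.
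- On the other rows, the block acts entrywise. For $l\le i$, entry $(j,l)$ is multiplied by $\prod(1-\eta_t(\sigma_l-\lambda_j))$ and by a ratio of scales at most one. For $l>i$, it is multiplied by $\prod(1+\eta_t\lambda_j)/(1+\eta_t\lambda_j^+)$. By (6), both multipliers have modulus at most one.

Measure an error by the unscaled Frobenius norm of its first $i$ rows plus $L^{-2}$ times the Frobenius norm of its other rows. In this norm, a quiet period expands by at most $1+CL^{-2}$.

There are at most $L^2$ quiet periods, forming at most $r+1$ stretches. Changing norms costs $CL^2$ per stretch. The remaining $\mathcal O(\sqrt L)$ steps cost a constant factor each. This proves the claim.

**Conclusion.** For $E_t=P_t-\bar P_t$, Taylor's formula gives

$$\|E_t\|\le Ce^{C\sqrt L}\sum_{u<t}\big(\varepsilon^c+\|E_u\|^2\big)$$

as long as the earlier errors are at most one. Since $L^2e^{C\sqrt L}=\varepsilon^{-o(1)}$, induction yields $\|E_t\|\le\varepsilon^{c/2}$. Combining this with (14) and decreasing $c$ proves the lemma. □

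## C PROOFS OF THE MAIN RESULTS

### C.1 From scalar outcomes to matrix outcomes

Fix $N$. Let $\mathcal T_j$ be the event that mode $j$ is trapped by time $\tau_j+Nn$. Let $\mathcal E_j$ be the event that it escapes by that time, meaning that $\eta\omega_j^2>9$.

**Lemma C.1.** *Assume (2). For all sufficiently small $\varepsilon$, the event $\mathcal T_1\cap\dots\cap\mathcal T_r$ implies $\mathrm{Conv}$. For plain blocks and distinct $\sigma_1,\dots,\sigma_r$, the event $\mathcal T_1\cap\dots\cap\mathcal T_{j-1}\cap\mathcal E_j$ implies $\mathrm{Div}$.*

*Proof.* Each period multiplies the linearized amplitude of every mode by at least $(3/2)^{2^{k-J(\eta\sigma_r)}}$, and $n\le1.06\cdot2^k$. Hence $\max_j\tau_j\le\frac12T_\varepsilon$ for a sufficiently large absolute $C_*$ and small $\varepsilon$. Let $T$ be the first period start after $\max_j\tau_j+\sqrt L$. Then $T\le T_\varepsilon\le L^2$. On $\bigcap_j\mathcal T_j$, Lemma B.1 and (12) give $\operatorname{dist}(W_T)=o(1)$, uniformly in the realization.

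At a minimizer, the linearization of (11) is $I-\eta_t\mathcal H_*$ with $\mathcal H_*$ symmetric. The kernel of $\mathcal H_*$ is the tangent space to the set of minimizers. Its other eigenvalues are $\sigma_i+\sigma_l$ for $i\le l\le r$, and $\sigma_l-\lambda_j$ for $l\le r<j$. They all lie in $[\mu,2\sigma_1]$.

The error from a nearest minimizer is orthogonal to this kernel. By the improved form of (6), one period therefore multiplies a small distance $D$ by at most $\kappa+\mathcal O(D)$, where

$$\kappa=2^{-2^{k-J(\eta\mu/2)}}\le e^{-2c_*n(\eta\mu)^\theta}$$

for an absolute $c_*>0$. For small $D$, this factor is at most $\sqrt\kappa$. Within a period, the distance grows by a factor bounded independently of $\varepsilon$, which is absorbed by $\operatorname{dist}(W_T)=o(1)$. This proves $\mathrm{Conv}$.

For plain blocks, $\eta_t\ge\eta$. If $\eta\sigma_1\le1$ and $\eta\|Z_t\|_{\rm op}^2\ge4$, then (11) gives

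$$\|Z_{t+1}\|_{\rm op}\ge\big(\eta_t(\|Z_t\|_{\rm op}^2-\sigma_1)-1\big)\|Z_t\|_{\rm op}\ge2\|Z_t\|_{\rm op}, \tag{15}$$

so the iteration diverges. On the second event of the lemma, apply Lemma B.1 with $T$ equal to the escape time of mode $j$. Later modes are not yet born, so its hypothesis holds. It gives $\eta\|Z_T\|_{\rm op}^2\ge4$, and (15) applies. □

### C.2 Proofs of Theorems 4.1 and 4.3

By (9), Lemma A.4 applies at each birth time. Under the exit rule, its depth requirement follows from (2), since $\rho^{k-J(\eta\sigma_j)}\asymp\rho^k\eta\sigma_j$.

**Theorem 4.1(a).** Proposition A.5(a) and Lemma A.4 give

$$\limsup_{\varepsilon\to0}\Pr(\mathcal T_j^c)\le C(\eta\sigma_j)^{\theta/2}+\delta_N.$$

Take a union bound, apply Lemma C.1, and let $N\to\infty$.

**Theorem 4.3.** Ramped orbits are never stopped, so Lemma A.4 gives $\Pr(\mathcal T_j^c)\le\delta_N$. The same union bound proves the theorem.

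**Theorem 4.1(b).** Choose $k_0(\gamma,\eta\sigma_r)$ so that Proposition A.5(b), and Lemma A.4 under the escape rule, apply to every mode. Put $p_j=p(\eta\sigma_j)$. Since $R<R'$, Proposition A.5 gives the stated bounds on $p_j$.

Let $t_1=0$, and for $j\ge2$ let $t_j$ be the first period start after $\tau_{j-1}+Nn$. The events $\mathcal T_1,\dots,\mathcal T_{j-1}$ are determined at this stopping time. By (9) and (13), mode $j$ is then nonzero and of size $\mathcal O(\varepsilon^c)$. The subsequent perturbations are independent of the past. Its conditional probability of ever escaping therefore tends to $p_j$, uniformly in the past.

A trapped orbit never escapes, and $\mathcal T_j\cup\mathcal E_j$ has conditional probability at least $1-\delta_N$. The conditional probabilities of $\mathcal T_j$ and $\mathcal E_j$ are thus within $\delta_N+o(1)$ of $1-p_j$ and $p_j$. Apply Lemma C.1, let $\varepsilon\to0$, and then let $N\to\infty$. We obtain

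$$\liminf\Pr(\mathrm{Conv})\ge\prod_j(1-p_j),\qquad\liminf\Pr(\mathrm{Div})\ge\sum_jp_j\prod_{i<j}(1-p_i).$$

The right-hand sides sum to one and the two events are disjoint. Both limits therefore exist and equal these bounds.

**Theorem 4.1(c).** If $\rho^k(\eta\sigma_1)^{3/2}\le c$, no mode can exit, by Proposition A.5(a). The argument for Theorem 4.3 then applies.

If $\rho^k(\eta\sigma_1)^{3/2}\ge C$, Proposition A.5(b) shows that mode $1$ escapes at time $\tau_1$ with lower limiting probability at least $c(\eta\sigma_1)^{\theta/2}$. No mode is born more than $\mathcal O(1)$ steps earlier. Lemma B.1 therefore applies with $T=\tau_1$ and a sufficiently large fixed $N$, and (15) gives divergence. □

### C.3 Proof of Proposition 4.2

Lemma B.7 of Anonymous (2026) states that $|\prod_{t<n}(1-\alpha_ts)|\le1$ for every plain Silver block and every $s\in[0,1]$. Since $2\eta\sigma_1\le1$, this gives (6).

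Put $x=\eta\sigma_1$, and let $h=xa_{k-1}$ be the central step of mode $1$. Set

$$Q=h\sqrt x/24\ge\rho^kx^{3/2}/140.$$

We may assume $Q>1$, since otherwise the claimed bound is trivial. Suppose that $1/(2Q)<y_t\le1/2$ just before a central step. By (9),

$$|z_{t+1}|\ge hy_t/4>3x^{-1/2}.$$

Thus mode $1$ escapes at its birth, before any other mode is born. The last statement of Lemma B.1, together with (15), gives divergence for small $\varepsilon$.

Since $\sigma_1$ is simple, $\Gamma_{11}$ is the norm of a Gaussian row. At the central step of period $b$, we therefore have $y_t=\varepsilon c_b\chi$, where $c_b\to\infty$ is deterministic and $r\chi^2$ is chi-squared with $r$ degrees of freedom. Choose $\varepsilon_b=1/(2c_b\sqrt Q)$. The condition on $y_t$ becomes

$$Q^{-1/2}<\chi\le Q^{1/2},$$

which does not depend on $b$. Markov's inequality gives $\Pr(\chi>Q^{1/2})\le1/Q$, and the Chernoff bound gives $\Pr(\chi\le s)\le2s$. The condition thus has probability at least

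$$1-3Q^{-1/2}\ge1-36\big(\rho^kx^{3/2}\big)^{-1/2}.$$

Fatou's lemma along the sequence $\varepsilon_b$ completes the proof. □
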